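# ON THE SHARP KANTOROVICH CONDITION FOR THE NONLINEAR ABS METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the Kantorovich condition for the nonlinear ABS algorithm depends on the number $n$ of equations. Let the Jacobian be Lipschitz continuous on a suitable ball, let $h$ be the usual Kantorovich quantity at the initial point, and let the oblique projectors generated by the algorithm have norm at most $\kappa$. For fixed $\kappa>1$, the algorithm converges quadratically if $h\le c(\kappa)n^{-\alpha}$, where $\alpha=\pi^{-1}\arccos(1/\kappa)<1/2$. For the implicit LU (Brown) method, with the Lipschitz constant taken in the Frobenius norm, the same holds without any hypothesis on the iterates. In that case $\kappa$ is computed from the initial Jacobian, whose leading principal minors must be nonzero. Smooth examples with cycling iterates show that both conditions are optimal up to a factor depending only on $\kappa$.

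## §1. Introduction

The ABS class originated with Abaffy, Broyden and Spedicato [1] as a family of direct linear solvers. Abaffy, Galántai and Spedicato [2] extended it to the system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T:D\subset\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

in the following form.

**Algorithm (NABS).** Given $x_k$, compute $x_{k+1}$ by one *sweep*:

*Step 1.* Put $y_1=x_k$ and $H_1=I$.

*Step 2.* For $j=1,\dots,n$, put $a_j=\nabla f_j(y_j)$, select $z_j,w_j$ with $z_j^TH_ja_j\ne0$ and $w_j^TH_ja_j=1$, and set

$$p_j=H_j^Tz_j,\qquad d_j=\frac{p_j}{p_j^Ta_j},\qquad y_{j+1}=y_j-f_j(y_j)d_j,\qquad H_{j+1}=H_j-H_ja_jw_j^TH_j .$$

*Step 3.* Put $x_{k+1}=y_{n+1}$.

Orthogonal directions $p_j$ give the analytic form of Brent's method [5]. The *implicit LU method*, in which $z_j=e_j$ and $w_j$ is a multiple of $e_j$, is the analytic form of Brown's method [6] without pivoting. Local quadratic convergence was proved in [2]; see [3] and the survey [7] for the subsequent theory.

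The closest predecessor of this paper is the Kantorovich type theorem of Huang Zhijian [11, Theorem 4.1]. Let $K$ be a Lipschitz constant of $F'$, and put

$$\beta=\|F'(x_0)^{-1}\|,\qquad \eta=\|F'(x_0)^{-1}F(x_0)\|,\qquad h=\beta K\eta .$$

Huang assumes the Frobenius norm bounds $\|[d_1,\dots,d_n]\|_F\le\Gamma$ in every sweep and $\|F'\|_F\le K_1$ near $x_0$. Condition (4.4) of [11] then forces

$$h<\frac1{8\sqrt n\,X\,\bigl(1+X/(2\beta K_1)\bigr)},\qquad X=(1+\Gamma K_1)^{n-1}-1. \tag{1.2}$$

Since $a_j^Td_j=1$, we always have $\Gamma K_1\ge\sqrt n$. The right side of (1.2) therefore decreases faster than exponentially in $n$, whatever the parameters. Newton's method needs only $h\le1/2$ [12].

In this paper we find the correct order. Each step of a sweep determines an oblique projector. We assume that these projectors have norm at most $\kappa\ge1$. This follows from Huang's assumptions for a suitable $\kappa$, and it can be enforced during the computation for any prescribed $\kappa$. Put

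$$\alpha=\alpha(\kappa)=\frac1\pi\arccos\frac1\kappa,\qquad \Lambda_n(\kappa)=\sum_{q=1}^{\lceil\log_2n\rceil}2^{q\alpha}. \tag{1.3}$$

For fixed $\kappa>1$ the number $\Lambda_n(\kappa)$ has exact order $n^\alpha$, while $\Lambda_n(1)=\lceil\log_2 n\rceil$. Assuming that $F'$ is Lipschitz on a ball about $x_0$ of radius $O(\kappa\eta)$, we prove the following.

1. Every such run converges quadratically if $80\kappa^{5/2}\Lambda_n(\kappa)h\le1$ (Theorem 4.1).
2. Suppose that $K$ refers to the Frobenius norm and that $F'(x_0)$ has nonzero leading principal minors. Then the implicit LU method converges quadratically if $640\kappa^{5/2}\Lambda_n(\kappa)h\le1$, where now $\kappa$ need only bound the projectors of the single matrix $F'(x_0)$ (Theorem 4.2).
3. In both settings, for all $n\ge3$ and $\kappa\ge1$, the iterates can cycle although $h\le C/\Lambda_n(\kappa)$, with $C$ an absolute constant (Theorem 5.1).

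For example, the largest admissible $h$ has order $n^{-1/4}$ for $\kappa=\sqrt2$, and order $n^{-1/3}$ for $\kappa=2$. We know of no published sharp condition for the ABS class. We do not claim that the numerical constants or the power $\kappa^{5/2}$ are optimal.

Following [11], we compare a sweep with a Newton step. Instead of accumulating errors one equation at a time, we estimate the whole sweep by means of the Helson–Szegő argument [10] and the Rademacher–Menshov dyadic decomposition. Related logarithmic factors are known for linear cyclic iterations and for coordinate descent [15, 17].

## §2. Preliminaries

Throughout, $n\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\bar B(x,r)$ is a closed ball. The sweep index is omitted where possible, and "step $j$" means the $j$-th pass through Step 2.

**Property 2.1.** For a projector $P$ and $\kappa\ge1$, each of the inequalities $\|P\|\le\kappa$ and $\|I-P\|\le\kappa$ is equivalent to

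$$|\langle u,v\rangle|\le\sin(\pi\alpha)\,\|u\|\|v\|\qquad(u\in\operatorname{ran}P,\ v\in\ker P).$$

Indeed, $\|P\|\le\kappa$ says that $\|u\|\le\kappa\|u+tv\|$ for all such $u,v$ and all scalars $t$. Minimizing over $t$ gives the displayed condition, which is symmetric in $u$ and $v$. The same holds after complexification.

**Property 2.2.** Step $j$ is possible if and only if $a_j$ is defined and is independent of $a_1,\dots,a_{j-1}$. The available directions $p_j$ are exactly the vectors orthogonal to $a_1,\dots,a_{j-1}$ with $p_j^Ta_j\neq0$.

This follows from $\ker H_j=\operatorname{span}\{a_1,\dots,a_{j-1}\}$, which the update formula gives by induction [1].

After $j$ steps, the matrix $(a_i^Tp_l)_{i,l\le j}$ is triangular and invertible. We may therefore define $P_j$ as the projector onto $\operatorname{span}\{p_1,\dots,p_j\}$ along $\{a_1,\dots,a_j\}^\perp$. In particular $P_0=0$ and $P_n=I$.

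**Property 2.3.** We have $I-P_j=(I-d_ja_j^T)\cdots(I-d_1a_1^T)$. If each $w_i$ is a multiple of $z_i$, then $H_{j+1}=(I-P_j)^T$.

The product fixes $\ker P_j$ and annihilates $p_1,\dots,p_j$, which proves the first assertion. The second follows by transposing the update formula.

**Property 2.4.** Put $\ell_i(\xi)=f_i(y_i)+a_i^T(\xi-y_i)$. After $j$ steps, $\ell_1,\dots,\ell_j$ vanish at $y_{j+1}$. If $\xi$ is any common zero of $\ell_1,\dots,\ell_j$, then

$$y_{i+1}=y_1+P_i(\xi-y_1),\qquad0\le i\le j .$$

Here $\ell_i(y_{i+1})=0$, and later directions are orthogonal to $a_i$. Consequently $\xi-y_{i+1}\in\ker P_i$, whereas $y_{i+1}-y_1\in\operatorname{ran}P_i$.

**Property 2.5.** If step $j$ is possible and $\|P_{j-1}\|\le\kappa$, then the step can be made with $\|P_j\|\le\kappa$.

Take for $p_j$ the orthogonal projection of $a_j$ onto $\ker P_{j-1}$. Then $I-d_ja_j^T$ acts on that subspace as an orthogonal projector, so $\|I-P_j\|\le\|I-P_{j-1}\|$.

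Finally, let $J$ be a matrix with nonzero leading principal minors. Write its first $i$ rows as $[J_i\ \ J_i']$, with $J_i$ square, and put

$$\Pi_i(J)=\begin{bmatrix}I&J_i^{-1}J_i'\\0&0\end{bmatrix},\qquad \kappa(J)=\max_{1\le i<n}\|\Pi_i(J)\|=\max_{1\le i<n}\bigl(1+\|J_i^{-1}J_i'\|^2\bigr)^{1/2}, \tag{2.1}$$

with $\Pi_0(J)=0$ and $\Pi_n(J)=I$. Thus $\Pi_i(J)$ projects onto $\operatorname{span}\{e_1,\dots,e_i\}$ along the kernel of the first $i$ rows.

**Property 2.6.** In the implicit LU method, suppose that $a_1^T,\dots,a_j^T$ are the first rows of a matrix $A$ with nonzero leading principal minors. Then step $j$ is defined, and $P_i=\Pi_i(A)$ for $i\le j$.

By Property 2.3, $p_i=(I-P_{i-1})e_i\in e_i+\operatorname{span}\{e_1,\dots,e_{i-1}\}$. Such a vector cannot be orthogonal to all of $a_1,\dots,a_i$, and the assertion follows.

## §3. Comparison of the Algorithm with Newton's Method

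Let $\|\cdot\|_*$ be either the spectral or the Frobenius norm. We use the following assumptions.

**(A1)** $F$ is continuously differentiable on an open convex set $D_0\subset D$, and $\|F'(x)-F'(y)\|_*\le K\|x-y\|$ on $D_0$, with $K>0$.

**(A2)** $x_0\in D_0$ and $F'(x_0)$ is invertible.

**(A3)** Every step that is performed satisfies $\|P_j\|\le\kappa$.

The Frobenius version of (A1), used in [11], implies the spectral version.

A *chain* is a sequence of projectors $0=P_0,P_1,\dots,P_j$ on $\mathbb R^n$, with $j\le n-1$, such that $P_iP_l=P_lP_i=P_i$ for $i\le l$. The projectors of a sweep, with $P_n$ omitted, form a chain.

Our first tool bounds the increments of a chain. Bounds with some exponent below $1/2$ are classical [9, 13], and Helson–Szegő weights were used for related questions by Nikolski [14]. We need the explicit exponent, so we give a proof.

**Lemma 3.1.** *Let $P_0,\dots,P_j$ be a chain with $\|P_i\|\le\kappa$. For all $s\in\mathbb R^n$, $m\ge1$ and $0=i_0\le i_1\le\dots\le i_m\le j$,*

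$$\Bigl(\sum_{l=1}^m\|(P_{i_l}-P_{i_{l-1}})s\|^2\Bigr)^{1/2}\le C_0\,m^\alpha\|s\|, \tag{3.1}$$

*where $C_0=8\kappa^{3/2}$.*

**Proof.** For $\kappa=1$ the projectors are orthogonal, and Bessel's inequality applies. Let $\kappa>1$, $s\ne0$ and $c=\sin\pi\alpha$. Put $R_l=0$ for $l<0$, $R_l=P_{i_{l+1}}$ for $0\le l<m$, and $R_l=I$ for $l\ge m$. For $|\zeta|=1$ define

$$v_l=(R_l-R_{l-1})s,\qquad V(\zeta)=\sum_{l=0}^mv_l\zeta^l,\qquad \omega=\|V\|^2 .$$

The nonzero $v_l$ are independent, so $\omega>0$. By the Fejér–Riesz theorem, $\omega=|o|^2$ for a polynomial $o$ without zeros in the closed unit disc. Integrals below refer to normalized arc length.

Let $\phi,\psi$ be polynomials with $\psi(0)=0$. The $l$-th Fourier coefficient of $\phi V$ lies in $\operatorname{ran}R_l$, and that of $\bar\psi V$ lies in $\ker R_l$. Property 2.1, Parseval's identity and the Cauchy–Schwarz inequality give

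$$\Bigl|\int(\phi o)(\psi o)\,\frac{\bar o}{o}\Bigr|=\Bigl|\int\langle\phi V,\bar\psi V\rangle\Bigr|\le c\,\|\phi o\|_{L^2}\|\psi o\|_{L^2}.$$

The functions $\phi o$ are dense in the Hardy space $H^2$, and the functions $\psi o$ are dense in $\zeta H^2$. Nehari's theorem [8, Ch. IV] states that, for $u\in L^\infty$, the norm of the form $(g_1,g_2)\mapsto\int g_1g_2u$ on $H^2\times\zeta H^2$ equals $\min_{b\in H^\infty}\|u-b\|_\infty$. Hence $|\bar o/o-b|\le c$ for some $b\in H^\infty$. The function $G=bo^2\in H^\infty$ then satisfies

$$|G-\omega|\le c\,\omega\quad\text{a.e. on the circle.} \tag{3.2}$$

The boundary values of $G$ lie in the closed convex set $\{z:|\arg z|\le\pi\alpha,\ \operatorname{Re}z\ge(1-c)\min\omega\}$. By the Poisson formula, so do its values in the disc. Thus $E=G^{1/(2\alpha)}$ has nonnegative real part and no zeros. The Schwarz–Pick lemma gives $|E'(\zeta)|\le2|E(\zeta)|/(1-|\zeta|^2)$. Integrating along a radius and using (3.2), we get

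$$(1-c)\sum_l\|v_l\|^2\le|G(0)|\le\Bigl(\frac{1+r}{1-r}\Bigr)^{2\alpha}|G(r)|,\qquad0\le r<1. \tag{3.3}$$

Put $M=\kappa m$. Summation by parts gives $V(\zeta)=s+\sum_{l=1}^m(\zeta^l-\zeta^{l-1})(I-P_{i_l})s$. Since $\operatorname{Re}(1-\zeta)\ge0$, on the circle we have

$$|G|\le(1+c)\|s\|^2(1+M|1-\zeta|)^2\le2(1+c)\|s\|^2\,|1+M(1-\zeta)|^2 .$$

Apply the maximum principle to $G/(1+M(1-\zeta))^2$. At $r=1-1/M$ it yields $|G(r)|\le8(1+c)\|s\|^2$. Since $(1+c)/(1-c)\le4\kappa^2$ and $2\alpha<1$, (3.3) gives

$$\sum_l\|v_l\|^2\le32\kappa^2(2\kappa m)^{2\alpha}\|s\|^2\le64\kappa^3m^{2\alpha}\|s\|^2 .\qquad\square$$

A sweep evaluates each component of $F$ at a different point. The following definition measures the resulting loss.

Let $\kappa,\mu\ge1$. We call a chain $P_0,\dots,P_j$ *$(\kappa,\mu)$-regular* if $\|P_i\|\le\kappa$ for all $i$ and the following holds. Take any $x,s\in\mathbb R^n$ and $l\le j+1$, and put $y_i=x+P_{i-1}s$. Whenever maps $\Phi_1,\dots,\Phi_l$ from $\{y_1,\dots,y_l\}$ into a Euclidean space satisfy $\sum_i\|\Phi_i(y)-\Phi_i(y')\|^2\le L^2\|y-y'\|^2$ on that set, we have

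$$\Bigl(\sum_{i=1}^l\|\Phi_i(y_i)-\Phi_i(x)\|^2\Bigr)^{1/2}\le\mu L\|s\| . \tag{3.4}$$

**Lemma 3.2.** *If a chain satisfies (3.1) with exponent $\alpha(\kappa)$ and some constant $C_0$, then it satisfies (3.4) with $\mu=C_0\Lambda_n(\kappa)$. Every chain with $\|P_i\|\le\kappa$ is $(\kappa,\mu_n(\kappa))$-regular, where*

$$\mu_n(\kappa)=\min\{8\kappa^{3/2}\Lambda_n(\kappa),\ \kappa\sqrt n\}.$$

**Proof.** Let $N=\lceil\log_2n\rceil$, and put $u_i=x+P_{\min(i,l-1)}s$ for $i\ge0$. For $0\le i<l$, let $[i]_q$ be the largest multiple of $2^{N-q}$ not exceeding $i$. Then $[i]_0=0$ and $[i]_N=i$, so

$$\Phi_{i+1}(y_{i+1})-\Phi_{i+1}(x)=\sum_{q=1}^N\bigl(\Phi_{i+1}(u_{[i]_q})-\Phi_{i+1}(u_{[i]_{q-1}})\bigr).$$

Fix $q$, put $t=2^{N-q}$, and group the indices $i$ according to the value $[i]_q=bt$. Within a group, $[i]_{q-1}$ equals $bt$ if $b$ is even and $(b-1)t$ if $b$ is odd. The sum over $i$ of the squared norms of the $q$-th terms is therefore at most

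$$L^2\sum_{b=1}^{2^q}\|u_{bt}-u_{(b-1)t}\|^2\le L^2C_0^2\,2^{2q\alpha}\|s\|^2 .$$

Minkowski's inequality proves the first assertion. The second follows from Lemma 3.1 and the direct bound $\|\Phi_i(y_i)-\Phi_i(x)\|\le L\kappa\|s\|$. $\square$

Perturbing a matrix $J$ can increase $\kappa(J)$, and with it the exponent supplied by Lemma 3.1. The next lemma shows that the original exponent remains valid if the perturbation is small in the Frobenius norm.

**Lemma 3.3.** *Let $J$ have nonzero leading principal minors, let $\kappa(J)\le\kappa_0$, and suppose that $\|J^{-1}(A-J)\|_F\le1/(2\kappa_0)$. Then $A$ has nonzero leading principal minors, and the chain $\Pi_0(A),\dots,\Pi_{n-1}(A)$ is $\bigl(2\kappa_0,\,32\kappa_0^{3/2}\Lambda_n(\kappa_0)\bigr)$-regular.*

**Proof.** Write $A=J(I+B)$ and $\Pi_i=\Pi_i(J)$, so that $\|\Pi_iB\|\le1/2$. The first $i$ entries of $Av$ vanish exactly when $\Pi_i(I+B)v=0$. For $v\in\operatorname{span}\{e_1,\dots,e_i\}$ this reads $v=-\Pi_iBv$, which forces $v=0$. So the minors of $A$ are nonzero.

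Put $u_i=\Pi_i(A)s$. Taking $v=s-u_i$ gives

$$u_i=\Pi_is+\Pi_iB(s-u_i).$$

Hence $\|s-u_i\|\le2\kappa_0\|s\|$, and $\|\Pi_i(A)\|\le2\kappa_0$ by Property 2.1. For $a\le b$,

$$u_b-u_a=(\Pi_b-\Pi_a)s+(\Pi_b-\Pi_a)B(s-u_a)-\Pi_bB(u_b-u_a).$$

It follows that

$$\|u_b-u_a\|\le2\|(\Pi_b-\Pi_a)s\|+4\kappa_0\|s\|\,\|(\Pi_b-\Pi_a)B\|_F .$$

Apply Lemma 3.1, for the chain of $J$, to $s$ and to each column of $B$. We find that the chain of $A$ satisfies (3.1) with exponent $\alpha(\kappa_0)$ and constant $(2+4\kappa_0\|B\|_F)\,8\kappa_0^{3/2}\le32\kappa_0^{3/2}$. Lemma 3.2 completes the proof. $\square$

We can now estimate a sweep starting from a point $x$. Let $M_i$ be the affine map whose components are $\ell_l(\xi)$ for $l\le i$, and $f_l(x)+\nabla f_l(x)^T(\xi-x)$ for $l>i$. Let $A_i$ be its Jacobian.

**Theorem 3.1.** *Assume (A1). Let $\kappa,\mu\ge1$, and suppose that*

$$\|F'(x)^{-1}\|\le b,\qquad\|F'(x)^{-1}F(x)\|\le\delta,\qquad10\kappa\mu bK\delta\le1,\qquad\bar B(x,2\kappa\delta)\subset D_0 .$$

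*Suppose that $j$ steps of a sweep from $x$ have been made, $0\le j\le n-1$, and that their chain is $(\kappa,\mu)$-regular. Then $y_1,\dots,y_{j+1}\in\bar B(x,2\kappa\delta)$, the matrix $A_{j+1}$ is invertible, and*

$$\|A_{j+1}-F'(x)\|_*\le2\mu K\delta. \tag{3.5}$$

*If $j=n-1$, the end point $x_+$ of the sweep satisfies*

$$\|x_+-x+F'(x)^{-1}F(x)\|\le\tfrac{15}2\kappa\mu bK\delta^2,\qquad\|x_+-x\|\le2\delta,\qquad\|F(x_+)\|\le6\kappa\mu K\delta^2. \tag{3.6}$$

**Proof.** Put $T_\xi(y)=F(y)+F'(y)(\xi-y)$. Then

$$T_\xi(y')-T_\xi(y)=[F(y')-F(y)-F'(y)(y'-y)]+[F'(y')-F'(y)](\xi-y').$$

The first bracket has norm at most $K\|y'-y\|^2/2$. By subdividing segments, we see that $T_\xi$ has Lipschitz constant $K\rho$ on the convex set $D_0\cap\bar B(\xi,\rho)$.

We show by induction on $i\le j+1$ that $A_i$ is invertible and that the zero $\xi_i$ of $M_i$ satisfies $\|\xi_i-x\|\le2\delta$. For $i=0$ this zero is the Newton point, and $\|\xi_0-x\|\le\delta$.

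Assume the claim for some $i\le j$. By Property 2.4,

$$y_l=x+P_{l-1}(\xi_i-x)\in\bar B(x,2\kappa\delta),\qquad l\le i+1 .$$

Apply (3.4). In the spectral case take $\Phi_l(y)=\nabla f_l(y)^Tv$ with an arbitrary unit vector $v$, and in the Frobenius case take $\Phi_l=\nabla f_l$. We obtain $\|A_{i+1}-F'(x)\|_*\le2\mu K\delta\le1/(5b)$. So $A_{i+1}$ is invertible, with $\|A_{i+1}^{-1}\|\le5b/4$.

For $l\le i+1$, the $l$-th component of $M_{i+1}(\xi_0)$ equals that of $T_{\xi_0}(y_l)$. The remaining components vanish. Moreover $T_{\xi_0}(x)=0$ and $\|y_l-\xi_0\|\le3\kappa\delta$. Applying (3.4) to the components of $T_{\xi_0}$ gives $\|M_{i+1}(\xi_0)\|\le6\kappa\mu K\delta^2$. Therefore

$$\|\xi_{i+1}-\xi_0\|\le\tfrac{15}2\kappa\mu bK\delta^2\le\delta .$$

This completes the induction and proves (3.5).

If $j=n-1$, then $x_+=\xi_n$, which gives the first two inequalities of (3.6). Put $s=x_+-x$. The $l$-th component of $T_{x_+}(y_l)$ is $\ell_l(x_+)=0$, and $\|x_+-y_l\|=\|(I-P_{l-1})s\|\le\kappa\|s\|$. By (3.4), $\|T_{x_+}(x)\|\le\kappa\mu K\|s\|^2$. Hence

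$$\|F(x_+)\|\le(\kappa\mu+\tfrac12)K\|s\|^2\le6\kappa\mu K\delta^2.\qquad\square$$

## §4. The Kantorovich Type Theorems

Both convergence theorems rest on one lemma.

**Lemma 4.1.** *Assume (A1) and (A2). Let $\kappa,\mu\ge1$, and suppose that*

$$\tau:=10\kappa\mu h\le1,\qquad\bar B(x_0,\rho)\subset D_0,\qquad\text{where }\rho=\max\{8,2\kappa\}\,\eta. \tag{4.1}$$

*(i) As long as all chains produced so far are $(\kappa,\mu)$-regular, the current point $y_{j+1}$ lies in $\bar B(x_0,\rho)$, and the current matrix $A_{j+1}$ is invertible and satisfies $\beta\|A_{j+1}-F'(x_0)\|_*\le1/\kappa$.*

*(ii) If all chains of an infinite run are $(\kappa,\mu)$-regular, then $x_k$ converges to a zero $x^*$ of $F$. This is the only zero in $D_0\cap\bar B(x_0,1/(\beta K))$, and*

$$\|x_k-x^*\|\le8\,(3/4)^k\,\tau^{2^k-1}\eta,\qquad\|x_{k+1}-x^*\|\le80\,\kappa\mu\beta K\|x_k-x^*\|^2. \tag{4.2}$$

**Proof.** Put $b_0=\beta$ and $\eta_0=\eta$, and define

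$$\tau_k=10\kappa\mu b_kK\eta_k,\qquad b_{k+1}=\tfrac54b_k,\qquad\eta_{k+1}=\tfrac34\tau_k\eta_k .$$

Then $\tau_{k+1}=\frac{15}{16}\tau_k^2$. Hence $\tau_k\le\tau^{2^k}\le1$ and $\eta_k\le(3/4)^k\tau^{2^k-1}\eta$. We claim that every iterate reached satisfies

$$\|F'(x_k)^{-1}\|\le b_k,\qquad\|F'(x_k)^{-1}F(x_k)\|\le\eta_k,\qquad\|x_k-x_0\|\le8(\eta-\eta_k). \tag{4.3}$$

This is clear for $k=0$. If it holds for $k$, then $\bar B(x_k,2\kappa\eta_k)\subset\bar B(x_0,\rho)$, so Theorem 3.1 applies with $b=b_k$ and $\delta=\eta_k$. When the sweep is completed, it gives

$$\|x_{k+1}-x_k\|\le2\eta_k\le8(\eta_k-\eta_{k+1}).$$

Since $2b_kK\eta_k\le1/5$, we have $\|F'(x_{k+1})^{-1}\|\le b_{k+1}$. By (3.6), the next Newton correction has norm at most $6b_{k+1}\kappa\mu K\eta_k^2=\eta_{k+1}$. This proves (4.3).

Assertion (i) now follows from Theorem 3.1, because

$$\beta\|A_{j+1}-F'(x_0)\|_*\le\beta(2\mu K\eta_k+8K\eta)\le10\mu h\le1/\kappa .$$

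In an infinite run the steps are summable. So $x_k\to x^*$ with $\varepsilon_k:=\|x_k-x^*\|\le8\eta_k$, and $F(x^*)=0$ by (3.6). Let $x'$ be a zero in $D_0\cap\bar B(x_0,1/(\beta K))$. The mean of $F'$ over the segment $[x^*,x']$ differs from $F'(x_0)$ by at most $K(8\eta+1/(\beta K))/2<1/\beta$. This mean is therefore invertible, and $x'=x^*$.

Finally, $\beta K\|x_k-x_0\|\le4/5$, so $b:=\|F'(x_k)^{-1}\|\le\min\{b_k,5\beta\}$. The Newton point of $x_k$ lies within $bK\varepsilon_k^2/2\le0.4\,\varepsilon_k$ of $x^*$. Thus the norm $\delta$ of the Newton correction is at most $\min\{\eta_k,1.4\,\varepsilon_k\}$. Using (3.6) with these $b$ and $\delta$, we obtain

$$\varepsilon_{k+1}\le(14.7\kappa\mu+0.5)\,bK\varepsilon_k^2\le80\kappa\mu\beta K\varepsilon_k^2.\qquad\square$$

**Theorem 4.1.** *Assume (A1), in either norm, and (A2). Let $\kappa\ge1$ and $\bar B(x_0,\max\{8,2\kappa\}\eta)\subset D_0$. Suppose that*

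$$\min\{80\kappa^{5/2}\Lambda_n(\kappa),\ 10\kappa^2\sqrt n\}\cdot h\le1. \tag{4.4}$$

*Then a run of the nonlinear ABS algorithm obeying (A3) can always be continued subject to (A3), and all its points stay in this ball. Every such run converges to the unique solution of (1.1) in $D_0\cap\bar B(x_0,1/(\beta K))$. The estimates (4.2) hold with $\mu=\mu_n(\kappa)$.*

**Proof.** By Lemma 3.2, all chains are $(\kappa,\mu_n(\kappa))$-regular, and (4.4) says that $\tau\le1$. By Lemma 4.1(i), the next gradient is always defined and independent of its predecessors in the sweep. Properties 2.2 and 2.5 then provide a next step obeying (A3). Lemma 4.1(ii) gives the remaining assertions. $\square$

**Remark.** Under the assumptions of [11], Properties 2.1 and 2.3 and the arithmetic–geometric mean inequality give

$$\|P_j\|\le\prod_{i=1}^{n-1}\|d_i\|\|a_i\|\le\bigl(\Gamma K_1/\sqrt{n-1}\bigr)^{n-1},$$

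so (A3) holds. Even with this crude value of $\kappa$, (1.2) implies (4.4) whenever $\beta K_1\le0.4\,(n-1)^{n-1}$. Condition (4.4) itself involves no upper bound on $F'$.

For the implicit LU method, (A3) can be dropped altogether.

**Theorem 4.2.** *Assume (A1) in the Frobenius norm, and (A2). Let $F'(x_0)$ have nonzero leading principal minors, and let $\kappa_0\ge\kappa(F'(x_0))$. Suppose that $\bar B(x_0,\max\{8,4\kappa_0\}\eta)\subset D_0$ and*

$$640\,\kappa_0^{5/2}\Lambda_n(\kappa_0)\,h\le1. \tag{4.5}$$

*Then the implicit LU method is well defined, stays in this ball, and converges to the unique solution of (1.1) in $D_0\cap\bar B(x_0,1/(\beta K))$. The estimates (4.2) hold with $\kappa=2\kappa_0$ and $\mu=32\kappa_0^{3/2}\Lambda_n(\kappa_0)$.*

**Proof.** With these $\kappa$ and $\mu$, the hypotheses give (4.1). Each sweep begins with the regular chain consisting of $P_0$ alone. Suppose that all chains so far are regular, the current one being $P_0,\dots,P_j$. Put $J=F'(x_0)$. Lemma 4.1(i) gives

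$$\|J^{-1}(A_{j+1}-J)\|_F\le1/(2\kappa_0).$$

By Lemma 3.3, $A_{j+1}$ has nonzero leading principal minors and a $(\kappa,\mu)$-regular chain. By Property 2.6, step $j+1$ is defined, and $P_i=\Pi_i(A_{j+1})$ for $i\le j+1$. So regularity persists, the run is infinite, and Lemma 4.1(ii) applies. $\square$

## §5. Sharpness of the Convergence Conditions

Fix $n\ge3$ and $\kappa\ge1$. Put $m=n-1$ and $\nu=\frac12-\alpha$. In this section $C$ denotes absolute constants, which may change from line to line.

We first construct the path of the sweep. It is the helix of fractional Brownian motion with Hurst index $\nu$. The power weight in the proof goes back to Babenko [4].

**Lemma 5.1.** *There are points $u_0=0,u_1,\dots,u_m\in\mathbb R^m$ with $\|u_j-u_l\|=(|j-l|/m)^\nu$ whose increments $v_j=u_j-u_{j-1}$ have the following properties for every $j$:*

*(i) $\operatorname{span}\{v_1,\dots,v_j\}=\operatorname{span}\{e_1,\dots,e_j\}$;*

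*(ii) the projector onto this space along $\operatorname{span}\{v_{j+1},\dots,v_m\}$ has norm at most $\kappa$.*

**Proof.** In $L^2(\mathbb R,|t|^{2\alpha}dt)$ put $U_j(t)=(e^{\mathrm ijt}-1)/t$. Scaling gives $\|U_j-U_l\|=c_\alpha|j-l|^\nu$ with $0<c_\alpha<\infty$. The increments $e^{\mathrm i(j-1)t}(e^{\mathrm it}-1)/t$ are linearly independent.

Let $\phi$ be a combination of increments with indices greater than $j$, and $\psi$ a combination of those with indices at most $j$. On the real line, $\phi\bar\psi$ is a combination of the functions $e^{\mathrm ilt}(e^{\mathrm it}-1)^2/t^2$ with $l\ge0$. These are entire, and are $O(|t|^{-2})$ in the closed upper half-plane. Since $2\alpha<1$, Cauchy's theorem gives

$$\int_{\mathbb R}\phi\bar\psi\,(-\mathrm it)^{2\alpha}\,dt=0,$$

with the principal branch of the power. For real $t$,

$$\bigl||t|^{2\alpha}-\cos(\pi\alpha)(-\mathrm it)^{2\alpha}\bigr|=\sin(\pi\alpha)|t|^{2\alpha}.$$

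Hence $|\langle\phi,\psi\rangle|\le\sin(\pi\alpha)\|\phi\|\|\psi\|$.

Equip the real span of the increments with the real part of the inner product, identify it with $\mathbb R^m$ by Gram–Schmidt orthogonalization, and rescale. This gives the distances and (i). Property 2.1 gives (ii). $\square$

Write $x=(u,t)\in\mathbb R^m\times\mathbb R$, and put $y_j=(u_{j-1},0)$ for $1\le j\le n$. Let $\chi:\mathbb R^n\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/2$.

**Lemma 5.2.** *There are a unit vector $\gamma\in\mathbb R^m$ and a $C^\infty$ map $g:\mathbb R^n\to\mathbb R^m$ with bounded derivative such that*

$$g(u,0)=0,\qquad g'(0)=0,\qquad\nabla g_j(y_j)=\gamma_je_n\quad(1\le j\le m),$$

*and $g'$ has Lipschitz constant at most $C/\Lambda_n(\kappa)$ in the Frobenius norm.*

**Proof.** It suffices to achieve Lipschitz constant $C$ together with $\|\gamma\|\ge\Lambda_n(\kappa)/C$, and then to divide by $\|\gamma\|$.

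*Case 1: $\alpha>1/4$.* Put $r=m^{-\nu}$, $g_1=0$, and $g_j(x)=rt\,\chi((x-y_j)/r)$ for $2\le j\le m$. The Hessians have spectral norm at most $C$. Since $\|y_j-y_l\|\ge r$ for $j\neq l$, at most one of them is nonzero at any point. This gives the Lipschitz bound. Also

$$\|\gamma\|=r\sqrt{m-1}\ge m^\alpha/\sqrt2\ge\Lambda_n(\kappa)/C.$$

*Case 2: $\alpha\le1/4$.* Here $1/4\le\nu\le1/2$. Let $Q\ge0$ be the largest integer with $2^Q\le m/2$. On the integers define

$$\psi(i)=\sum_{q=0}^Q2^{-\alpha q}\max\{0,1-2^{-q}|i|\}.$$

For an integer $l\ge1$,

$$\|\psi(\cdot+l)-\psi\|_{\ell^2}\le2\sum_{q\ge0}2^{-\alpha q}\min\{2^{q/2},\,l\,2^{-q/2}\}\le Cl^\nu .$$

For $1\le i\le m$, let $c_i\in\mathbb R^m$ have $j$-th entry $m^{-\nu}\psi(i-j)$ if $j>2^Q$, and $0$ otherwise. Then $c_1=0$ and $\|c_i-c_l\|\le C\|y_i-y_l\|$. Put $\gamma_j=(c_j)_j$. Since $\lceil\log_2n\rceil\le Q+2$,

$$\|\gamma\|\ge\frac{m^\alpha\psi(0)}{\sqrt2}\ge\frac1{\sqrt2}\sum_{q=0}^Q2^{\alpha q}\ge\frac{\Lambda_n(\kappa)}C .$$

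We interpolate the vectors $c_i$ with Shepard's inverse distance weights [16]:

$$\omega_i(x)=\|x-y_i\|^{-6},\qquad\lambda_i=\omega_i\Big/\sum_{l=1}^m\omega_l,\qquad g(x)=t\sum_{i=1}^m\lambda_i(x)c_i .$$

Clearing denominators shows that the $\lambda_i$ are smooth on $\mathbb R^n$, with $\lambda_i(y_l)=\delta_{il}$ for $l\le m$. Thus $g'(y_l)=c_le_n^T$, which gives the interpolation conditions.

Fix $x\notin\{y_1,\dots,y_m\}$. Let $y_l$ be a nearest of these points, and put $d=\|x-y_l\|\ge|t|$. Each $\omega_i$, and hence also their sum, satisfies $\|\nabla\omega\|\le6\omega/d$ and $\|\nabla^2\omega\|\le42\omega/d^2$. Consequently

$$\|\nabla(t\lambda_i)\|\le C\lambda_i,\qquad\|\nabla^2(t\lambda_i)\|\le C\lambda_i/d .$$

In particular $g'$ is bounded. Now $g-tc_l=\sum_it\lambda_i(c_i-c_l)$ and $\|y_i-y_l\|\le2\|x-y_i\|$. So for every unit vector $v$,

$$\|g''(x)v\|_F\le\frac Cd\cdot\frac{\sum_i\|x-y_i\|^{-5}}{\sum_i\|x-y_i\|^{-6}}. \tag{5.1}$$

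Let $Z(r)$ count the indices $i\le m$ with $\|y_i-y_l\|\le r$, that is, with $|i-l|\le mr^{1/\nu}$. Since $1/\nu\le4$, we have $Z(ar)\le3a^4Z(r)$ for $a\ge1$. The sum in the denominator of (5.1) is at least $Z(d)(2d)^{-6}$. Splitting the sum in the numerator according to $2^qd\le\|x-y_i\|<2^{q+1}d$ bounds it by

$$\sum_{q\ge0}Z(2^{q+2}d)(2^qd)^{-5}\le CZ(d)d^{-5}.$$

Hence $\|g''(x)v\|_F\le C$. By continuity this holds everywhere. $\square$

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For all $n\ge3$ and $\kappa\ge1$, each of the situations below occurs for some $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ that satisfies (A1) on $\mathbb R^n$ in the Frobenius norm, (A2) at $x_0=0$, and $h\le C/\Lambda_n(\kappa)$.*

*(i) A run of the nonlinear ABS algorithm obeying (A3) has $x_{k+2}=x_k\ne x_{k+1}$ for all $k$.*

*(ii) $F'(x_0)$ has nonzero leading principal minors, $\kappa(F'(x_0))\le\kappa$, and the implicit LU method has $x_{k+2}=x_k\ne x_{k+1}$ for all $k$.*

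**Proof.** Choose an orthogonal $m\times m$ matrix $W$ whose first $j$ rows $W_1,\dots,W_j$ span $\{v_{j+1},\dots,v_m\}^\perp$ for every $j$. Then $W_jv_l=0$ for $l>j$, and $W_jv_j\ne0$. Put $\sigma=0$ for (i) and $\sigma=1$ for (ii). For $R>4$ define

$$G(u,t)=\begin{bmatrix}W(u-u_m)+(\sigma-1)t\gamma+g(u,t)\\ \gamma^TW(u-u_m)+(\sigma+R^{-1})t-1\end{bmatrix},\qquad F(x)=x+\chi(x/R)\,(G(x)-x).$$

Since $\|y_j\|\le1$, we have $F=G$ near every $y_j$. Also $F(x)=x$ for $\|x\|\ge R/2$.

*The initial data.* We have

$$F'(0)=\begin{bmatrix}I&(\sigma-1)\gamma\\ \gamma^T&\sigma+R^{-1}\end{bmatrix}\begin{bmatrix}W&0\\0&1\end{bmatrix}.$$

On the span of $(\gamma,0)$ and $e_n$, the first factor acts as the matrix $\begin{bmatrix}1&\sigma-1\\1&\sigma+R^{-1}\end{bmatrix}$, which has determinant $1+R^{-1}$. On the orthogonal complement it is the identity. Hence $\beta\le\sqrt3$. Since $\|F(0)\|\le\sqrt5$, we also have $\eta\le4$.

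The map $G(x)-x$ has bounded derivative and linear growth, uniformly in $R$. The terms of $F''$ containing derivatives of the cutoff are therefore $O(1/R)$ for fixed $n$ and $\kappa$. For large $R$, Lemma 5.2 gives (A1) with $K\le C/\Lambda_n(\kappa)$. Thus $h\le C/\Lambda_n(\kappa)$.

*The first sweep.* For $j\le m$,

$$f_j(y_j)=W_j(u_{j-1}-u_m)=-W_jv_j,\qquad a_j^T=(W_j,\ \sigma\gamma_j).$$

By Property 2.2 the direction $p_j=(v_j,0)$ is available, and it leads from $y_j$ to $y_{j+1}$. Up to a scalar, it is the only vector of $\operatorname{span}\{e_1,\dots,e_j\}$ orthogonal to $a_1,\dots,a_{j-1}$. So these are also the steps of the implicit LU method.

The $n$ linearized equations are

$$W(u-u_m)+\sigma t\gamma=0,\qquad\gamma^TW(u-u_m)+(\sigma+R^{-1})t=1 .$$

This system is nonsingular, and its solution has $t=R$. So the last step is defined, and $x_1$ has last coordinate $R$.

*The second sweep.* Near every point with last coordinate $R$ we have $F(x)=x$. The directions $p_j=e_j$, which are those of the implicit LU method, set the coordinates to zero one at a time. The last coordinate remains $R$ until the final step. Thus $x_2=0=x_0$, and the projectors of this sweep are orthogonal. The two sweeps then repeat.

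*The projectors.* In case (i), the first $m$ gradients of the first sweep are $(W_j,0)$. For $j\le m$, the projector $P_j$ is then the one in Lemma 5.1(ii), extended by zero on $e_n$. So (A3) holds.

In case (ii), the first $m$ rows of the invertible matrix $F'(0)$ are $(W_j,0)$. The kernel of its first $j$ rows is $\operatorname{span}\{v_{j+1},\dots,v_m\}\times\mathbb R$, which is complementary to $\operatorname{span}\{e_1,\dots,e_j\}$. So its leading principal minors are nonzero, and the $\Pi_j(F'(0))$ are the same extended projectors. Hence $\kappa(F'(0))\le\kappa$. $\square$

**Corollary 5.1.** *Let $h^*(n,\kappa)$ be the supremum of the numbers $h_0$ such that (A1) on $\mathbb R^n$, (A2) and $h\le h_0$ guarantee that every run obeying (A3) can be continued and converges to a zero of $F$. For $n\ge3$, $\kappa\ge1$ and either norm in (A1),*

$$\frac1{80\,\kappa^{5/2}\Lambda_n(\kappa)}\le h^*(n,\kappa)\le\frac C{\Lambda_n(\kappa)} .$$

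*The same bounds, with $640$ in place of $80$, hold for the implicit LU method under the Frobenius version of (A1), when (A3) is replaced by the requirement that $F'(x_0)$ have nonzero leading principal minors and $\kappa(F'(x_0))\le\kappa$. For each fixed $\kappa>1$, both thresholds have exact order $n^{-\arccos(1/\kappa)/\pi}$.*

**Proof.** Combine Theorems 4.1, 4.2 and 5.1 with (1.3). $\square$
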